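\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\score}{\mathit{score}}
\newcommand{\problem}[3]{\begin{center}\small
\begin{tabular}{lp{0.72\textwidth}}\toprule
\multicolumn{2}{c}{\textsc{#1}}\\\midrule
\textbf{Given:}&#2\\ \textbf{Question:}&#3\\\bottomrule
\end{tabular}\end{center}}

\title{Complexity of Destructive Bribery and Voter Control\\
in Rank-Based Voting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bucklin and fallback voting resist most kinds of electoral control, yet it
is easy to find the fewest votes whose change, addition, or deletion
dethrones their winner. We show that a large family of rules shares this
weakness. Call a rule rank-based if it scores each candidate, in polynomial
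time, from the ranks or grades that this candidate receives. For every
monotone rank-based rule whose score can be computed in one pass over the
sorted ranks with polynomially many states, we solve unweighted destructive
bribery and destructive control by adding and by deleting voters in
polynomial time. This covers majority judgment and rank-dependent scoring
rules. Without the one-pass condition, unweighted destructive bribery can be
NP-complete, but it always has a polynomial-time approximation scheme. For
weighted voters we prove a dichotomy for the rules that apply a fixed
nondecreasing, rational, piecewise polynomial function to a candidate's share
of the vote on each level and add up the results. Destructive bribery is in P
if the function is affine on $(0,1)$, as for Borda, or piecewise constant, as
for simplified Bucklin, and it is NP-complete otherwise.
\end{abstract}

\section{Introduction}

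Computational social choice asks whether elections can be shielded by making
attacks on them hard to compute. In \emph{bribery} \cite{FHH09}, the attacker
rewrites a limited number of votes. In \emph{voter control} \cite{BTT92}, the
attacker adds or deletes votes. An attack is \emph{destructive} \cite{HHR07}
if its aim is to keep a given candidate from winning. The fewest votes whose
change dethrones the winner is the \emph{margin of victory}, a quantity that
is also needed for post-election audits \cite{Xia12}.

Fallback voting \cite{BS09} resists 20 of the 22 standard control types. The
exceptions are destructive control by adding and by deleting voters
\cite{EFRS15}. Xia \cite{Xia12} computed the margin of victory for scoring
rules and simplified Bucklin, and proved the problem NP-complete for STV,
ranked pairs, maximin, and Copeland. Faliszewski, Reisch, Rothe, and Schend
\cite{FRRS13} showed that destructive bribery is in P for Bucklin and
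fallback, even if the voters have weights or have prices. The algorithms for
these rules use one of two simplifications. Either the score is linear in the
votes, or only two levels matter, so that the voters fall into constantly
many types. Neither applies to majority judgment \cite{BL07} with an unbounded
scale, or to general rank-dependent scoring rules \cite{GLMP14}. One might
therefore hope that some relative of Bucklin has the missing resistances.

For unweighted voters we rule this out for all monotone rules that score a
candidate in one pass over her sorted ranks (Theorem~\ref{thm:exact}). Unless
$\mathrm{P}=\mathrm{NP}$, none of them resists more control types than
fallback. Even an arbitrary monotone polynomial-time function of a candidate's
ranks allows the margin of victory to be approximated within any factor
$1+\varepsilon$ (Theorem~\ref{thm:ptas}). For weighted voters the picture
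changes. Among the piecewise polynomial rules defined in
Section~\ref{sec:weights}, the two simplifications above account for all the
tractable cases, and every other rule is resistant
(Theorem~\ref{thm:dichotomy}). To our knowledge these results are new.

Several ingredients have earlier sources. Grouping voters into types and
bribing the heaviest of each type is the method of \cite{FRRS13}; see also
\cite{FHH15}. Dynamic programming over the down-sets of a two-dimensional
order is classical; see, e.g., \cite{KS07}. Our approximation scheme uses
grouping in the spirit of \cite{FL81}. Hiding a hard problem in a
tie-breaking rule is an idea of Obraztsova et al.~\cite{OEH11}, and prime
denominators were used in hardness proofs by Wojtczak \cite{Woj18}.

\section{Preliminaries}

\subsection{Rank-Based Elections}

An election has $m\ge2$ candidates and $n$ voters. A ballot gives each
candidate a \emph{level} in $\{1,\dots,g\}$, level $1$ being the best. We
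allow three formats:
\begin{itemize}
\item complete rankings, where $g=m$ and the level is the position;
\item fallback ballots, where the approved candidates are ranked and all
others get level $g=m+1$;
\item grades, where any assignment is allowed and $g$ is given in unary.
\end{itemize}
In each format, for any two candidates $c$ and $p$, some ballot gives $c$
level $1$ and $p$ level $g$. The \emph{list} of a candidate $c$ is the sorted
sequence $r_1\le\dots\le r_n$ of her levels. Her \emph{level score}
$s_\ell(c)$ is the number of entries that are at most $\ell$.

A rule is \emph{rank-based} if it elects the candidates of highest score,
where $\score(c)$ is a rational number computable in polynomial time from
$m$, $g$, and the list of $c$. It is \emph{monotone} if improving entries of a
list never lowers the score. Equivalently, for fixed $n$, the score is
nondecreasing in the level scores. It is \emph{one-pass} if, in time
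polynomial in $n$, $m$, and $g$, one can construct a deterministic finite
automaton over $\{1,\dots,g\}$, with rational rewards on its transitions and
on the state where it stops, whose total reward on every list of length $n$ is
the score. The following rules are monotone and one-pass.
\begin{itemize}
\item A \emph{rank-dependent scoring rule} \cite{GLMP14} has score
$\sum_i\omega_i\,\alpha(r_i)$, where $\omega_i\ge0$ and $\alpha$ is
nonincreasing. We assume that both are computable in polynomial time. The
automaton only counts the entries read.
\item \emph{Majority judgment} \cite{BL07} compares lists lexicographically,
starting at the median and moving outwards. It is the rank-dependent rule
with $\alpha(r)=-r$ and $\omega_i=(g+1)^{n-t}$, where entry $i$ is the $t$th
to be inspected.
\item For \emph{Bucklin} and \emph{fallback}, let
$\ell=r_{\lfloor n/2\rfloor+1}$. The score is $(m+1-\ell)(n+1)+s_\ell(c)$ if
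$\ell\le m$, and $s_m(c)$ otherwise. The automaton stores $\ell$ and two
counters.
\end{itemize}

\subsection{Basics from Complexity Theory}

We reduce from two NP-complete problems \cite{GJ79}. In
\textsc{3-Dimensional Matching} we are given distinct triples from
$\{1,\dots,t\}^3$ and ask for $t$ of them that are pairwise \emph{disjoint},
i.e., agree in no coordinate. In \textsc{Partition} we are given nonnegative
integers $b_1,\dots,b_N$ with sum $2B>0$ and ask for a subsequence with sum
$B$. By appending zeros, we may assume that $N$ is as large as needed. A
\emph{polynomial-time approximation scheme} (PTAS) finds, for each fixed
$\varepsilon>0$, a solution within a factor $1+\varepsilon$ of the optimum in
polynomial time.

\section{Unweighted Bribery and Voter Control}

\subsection{Definitions and Overview of Results}

\problem{$\mathcal E$-Destructive Unweighted Bribery ($\mathcal E$-DUB)}
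{An election, a candidate $p$, and a nonnegative integer $k$.}
{Can at most $k$ votes be changed so that $p$ is not the unique
$\mathcal E$ winner?}

In destructive control by deleting voters (DCDV), at most $k$ votes are
deleted instead. In destructive control by adding voters (DCAV), at most $k$
votes from a given pool are added. Table~\ref{tab:one} lists the results of
this section.

\begin{table}[ht]\centering
\caption{Unweighted voters}\label{tab:one}
\begin{tabular}{llll}\toprule
monotone rank-based rules&problem&complexity&reference\\\midrule
all one-pass rules&DUB, DCAV, DCDV&P&Thm.~\ref{thm:exact}\\
all rules&DUB&PTAS&Thm.~\ref{thm:ptas}\\
some rule&DUB&NP-complete&Thm.~\ref{thm:hardrule}\\\bottomrule
\end{tabular}
\end{table}

An attack succeeds exactly if some rival $c$ ends with
$\score(c)\ge\score(p)$. Our algorithms try every $c$. By monotonicity, we may
assume that bribed voters give $c$ level $1$ and $p$ level $g$. Let
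$\Delta(K)$ be $\score(c)-\score(p)$ after the voters in $K$ have been bribed
in this way.

A \emph{slot} is a pair $(p,\ell)$ or $(c,\ell)$ with $\ell<g$. A voter is
\emph{active} at $(p,\ell)$ if her original ballot gives $p$ a level of at
most $\ell$. She is active at $(c,\ell)$ if it gives $c$ a level greater than
$\ell$. Bribing her lowers $s_\ell(p)$, or raises $s_\ell(c)$, exactly at the
slots where she is active.

\subsection{Results for One-Pass Rules}

All three attacks reduce to the following task. We are given voters $V$, a set
$O\subseteq V$ of \emph{optional} voters, and a number $d\le|O|$. We seek a
set $D\subseteq O$ of size $d$ that maximizes $\score(c)-\score(p)$ in the
election $V-D$.

Let $P$ be the sequence of all voters sorted by the level they give to $p$,
best first. Let $C$ be the analogous sequence for $c$. Ties are broken
arbitrarily. An \emph{interleaving} reads all entries of $P$ and $C$, each
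sequence in its own order. It \emph{drops} an optional voter if it reads her
entry in $P$ before her entry in $C$.

\begin{lemma}\label{lem:interleave}
For a monotone rank-based rule, some optimal $D$ is the set of voters dropped
by an interleaving.
\end{lemma}

\begin{proof}
Take an optimal $D$ with the least sum of positions in $P$. There are no
$u\in O-D$ and $v\in D$ such that
\begin{equation}\label{eq:cross}
u\text{ precedes }v\text{ in }P\quad\text{and}\quad
v\text{ precedes }u\text{ in }C.
\end{equation}
Otherwise we could drop $u$ instead of $v$. This weakly worsens one entry in
the list of $p$, weakly improves one entry in the list of $c$, and lowers the
sum of positions.

Now read $P$ and $C$ greedily. Call an entry of $P$ blocked if its voter is in
$O-D$ and is still unread in $C$. Call an entry of $C$ blocked if its voter is
in $D$ and is still unread in $P$. If one sequence is exhausted, nothing in
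the other is blocked. If both next entries were blocked, their voters would
satisfy \eqref{eq:cross}. So we can always read an unblocked entry, and the
resulting interleaving drops exactly $D$.
\end{proof}

There are exponentially many interleavings. However, whether the voter being
read is dropped depends only on how far the other sequence has been read.

\begin{lemma}\label{lem:select}
For a monotone one-pass rule, an optimal $D$ can be found in polynomial time.
\end{lemma}

\begin{proof}
Let $n=|V|$, and take two copies of the automaton for lists of length $n-d$.
Build an acyclic graph with nodes $(i,j,t,q,q')$. Here $i$ and $j$ count the
entries read in $P$ and $C$, $t\le d$ counts the dropped voters, and $q$ and
$q'$ are the states of the two automata. Each node has up to two outgoing
arcs.
\begin{enumerate}
\item Read the voter in position $i+1$ of $P$. If she is optional and her
position in $C$ exceeds $j$, increase $t$; the arc has length $0$. Otherwise,
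feed her level of $p$ to the first automaton; the length is minus the reward.
\item Read the voter in position $j+1$ of $C$. If she is optional and her
position in $P$ is at most $i$, skip her; the arc has length $0$. Otherwise,
feed her level of $c$ to the second automaton; the length is the reward.
\end{enumerate}
Join each node $(n,n,d,q,q')$ to a sink by an arc whose length is the stopping
reward of $q'$ minus that of $q$.

The paths from the initial node to the sink correspond to the interleavings
that drop exactly $d$ voters. On such a path, both kinds of arcs skip
precisely the dropped voters. Hence the automata read the lists of $p$ and $c$
in $V-D$, and the length of the path is $\score(c)-\score(p)$. By
Lemma~\ref{lem:interleave}, a longest path gives an optimal $D$.
\end{proof}

\begin{theorem}\label{thm:exact}
For every monotone one-pass rank-based rule, DUB, DCAV, and DCDV are in
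$\mathrm P$.
\end{theorem}

\begin{proof}
Try each rival $c$ and each feasible number $k'\le k$ of affected voters, and
apply Lemma~\ref{lem:select} as follows. For DCDV, all voters are optional and
$d=k'$. For DUB, do the same after appending $k'$ nonoptional ballots that
give $c$ level $1$ and $p$ level $g$. For DCAV, append the whole pool $U$, let
$O=U$, and let $d=|U|-k'$. Accept if some optimum is nonnegative.
\end{proof}

\begin{corollary}
With unweighted voters, the margin of victory of a unique winner can be
computed in polynomial time for majority judgment and for every rank-dependent
scoring rule with polynomial-time computable coefficients. Unless
$\mathrm P=\mathrm{NP}$, no monotone one-pass rank-based rule resists more
than 20 of the 22 standard control types, the number attained by fallback
voting \cite{EFRS15}.
\end{corollary}

\subsection{Results for General Rank-Based Rules}

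\begin{theorem}\label{thm:ptas}
For every monotone rank-based rule, minimizing the number of bribed voters in
DUB has a PTAS.
\end{theorem}

\begin{proof}
Let $0<\varepsilon\le1$, and let $K$ be an optimal set, with rival $c$. Guess
$c$ and $k=|K|$. If $k<2/\varepsilon$, try all sets of size $k$. Otherwise let
$q=\lfloor\varepsilon k/2\rfloor\ge\varepsilon k/4$.

The voters active at a slot form a prefix of $P$ or of the reverse of $C$. In
each of these two orders, and for $1\le i\le k/q$, guess the shortest prefix
that contains $iq$ members of $K$. There are $n^{O(1/\varepsilon)}$ guesses.

Find a set $K'$ of size $k$ with at least $iq$ members in the $i$th guessed
prefix of each order. This is an integral flow problem with lower bounds. Use
one directed path for each order, and one arc of capacity $1$ for each voter,
from her node on the first path to her node on the second. Orient the paths so
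that the flow on a path arc counts the chosen voters in a prefix. For the
correct guess, $K$ shows that a solution exists.

Form $K''$ by adding to $K'$, from each order, the first $q$ voters outside
$K'$, or all of them if there are fewer. Then $|K''|\le(1+\varepsilon)k$. A
prefix with $t$ members of $K$ has at least $q\lfloor t/q\rfloor>t-q$ members
of $K'$. In passing to $K''$, it either gains at least $q$ members or is
included entirely. So it has at least $t$ members of $K''$. By monotonicity,
$\Delta(K'')\ge\Delta(K)\ge0$. Output the smallest successful set found over
all guesses.
\end{proof}

The one-pass condition cannot be removed from Theorem~\ref{thm:exact} unless
$\mathrm P=\mathrm{NP}$.

\begin{theorem}\label{thm:hardrule}
DUB is NP-complete for some monotone rank-based rule on complete rankings.
\end{theorem}

\begin{proof}
The score is twice the Borda score plus a bonus of $0$ or $1$, so the rule is
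monotone. The bonus is $0$ unless $m=2z+3$ with $z=t^3$. In that case, number
the triples in $\{1,\dots,t\}^3$ from $1$ to $z$, and let level $z+2+x$ encode
triple $x$. The bonus is $1$ exactly if the distinct triples encoded in the
candidate's list are pairwise disjoint. Membership in NP is clear.

Take a matching instance with $N$ triples. By adding complete instances on new
elements, assume that $t\ge3$ and $N\ge2t$. Let $k=N-t$. For each given triple
$x$, one voter ranks $p$ in position $x+2$ and $c$ in position $z+2+x$. A
further $k(m-1)-tz\ge k(z+2)$ voters rank $p$ first and $c$ second. They rank
the other candidates alternately in one order and its reverse.

These further voters put $p$ at least $kz(m+1)/2$ Borda points ahead of each
candidate other than $c$. The triple voters and the bribery undo at most $4km$
of this lead. So only $c$ can catch up with $p$.

The Borda lead of $p$ over $c$ is $k(m-1+z)$. Bribing a triple voter reduces
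it by at most $m-1+z$, and bribing any other voter reduces it by at most $m$.
Thus a successful briber must bribe $k$ triple voters to rank $c$ first and
$p$ last. The Borda scores are then equal, and $p$ has the bonus. Candidate
$c$ has it if and only if the $t$ unbribed triples are pairwise disjoint.
\end{proof}

\section{Priced and Weighted Bribery}\label{sec:weights}

\subsection{Definitions and Overview of Results}

In this section ballots are complete rankings. A voter of weight $w$ counts as
$w$ voters, and weights are written in binary.

\problem{$\mathcal E$-Destructive Weighted Bribery ($\mathcal E$-DWB)}
{An election with positive integer weights, a candidate $p$, and a
nonnegative integer $k$.}
{Can the votes of at most $k$ voters be changed so that $p$ is not the unique
$\mathcal E$ winner?}

In the priced problem DUB-\$, voters have unit weights and nonnegative integer
prices, and $k$ bounds the total price of the bribed voters.

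A candidate's \emph{share} on level $\ell$ is her level score divided by the
total weight $W$. Call $\Phi\colon[0,1]\to\mathbb R$ \emph{admissible} if it
is nondecreasing, has $\Phi(0)=0$, and is a polynomial with rational
coefficients between any two consecutive members of a finite set of rational
\emph{breakpoints} that includes $0$ and $1$. Its values at the breakpoints
must be rational, and at each breakpoint in $(0,1)$ it must be continuous from
at least one side. The rule $\mathcal E_\Phi$ has
\[
\score(c)=\sum_{\ell=1}^{m-1}\Phi\bigl(s_\ell(c)/W\bigr).
\]
With unit weights this equals
$\sum_i\bigl(\Phi(\frac in)-\Phi(\frac{i-1}n)\bigr)(m-r_i)$, so
$\mathcal E_\Phi$ is a rank-dependent scoring rule. The function $x$ gives
Borda, and the indicator of $x>1/2$ gives simplified Bucklin. The function
$\min\{\max\{x-1/4,0\},1/2\}$ gives a trimmed mean of the ranks, and $x^2$
gives their Gini welfare. We call $\Phi$ \emph{piecewise linear} if all its
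pieces have degree at most one; jumps are allowed.

\begin{theorem}\label{thm:dichotomy}
Let $\Phi$ be admissible. If $\Phi$ is affine on $(0,1)$ or piecewise
constant, then $\mathcal E_\Phi$-DWB is in $\mathrm P$. Otherwise it is
NP-complete.
\end{theorem}

The number of candidates is part of the input. Membership in NP is clear, so
the theorem follows from Lemmas~\ref{lem:easy}, \ref{lem:linear},
and~\ref{lem:curved}. Table~\ref{tab:two} gives an overview. We do not settle
the priced problem when $\Phi$ has a curved piece.

\begin{table}[ht]\centering
\caption{Destructive bribery in $\mathcal E_\Phi$ for admissible $\Phi$}
\label{tab:two}
\begin{tabular}{llll}\toprule
$\Phi$&DUB&DUB-\$&DWB\\\midrule
affine on $(0,1)$, or piecewise constant&P&P&P\\
any other piecewise linear function&P&P&NP-complete\\
not piecewise linear&P&open&NP-complete\\\midrule
reference&Thm.~\ref{thm:exact}&Thm.~\ref{thm:priced}&
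Thm.~\ref{thm:dichotomy}\\\bottomrule
\end{tabular}
\end{table}

\subsection{Results for Priced Bribery}

Divide $[0,1]$ into \emph{cells}: the breakpoints and the open intervals
between them. The \emph{pattern} of a set $K$ records, for each slot, the cell
that contains its share after $K$ is bribed. Shares are nondecreasing in the
level, so there are $m^{O(1)}$ patterns, and a candidate's slots in one cell
are consecutive. \emph{Mark} the first and last slot of each such run. The
\emph{type} of a voter is the set of marked slots at which she is active. For
each pattern there are constantly many types.

\begin{theorem}\label{thm:priced}
If $\Phi$ is admissible and piecewise linear, then $\mathcal E_\Phi$-DUB-\$ is
in $\mathrm P$.
\end{theorem}

\begin{proof}
Guess the rival and the pattern of a successful set $K$ within the budget. Let
$\lambda_v$ be the sum, over the slots where voter $v$ is active, of the slope
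of $\Phi$ on the slot's cell. A one-point cell has slope $0$.

Suppose that $K'$ has as many voters of each type as $K$. Then it gives the
same shares at the marked slots, and hence the same pattern. If also
$\sum_{v\in K'}\lambda_v=\sum_{v\in K}\lambda_v$, then $\Delta(K')=\Delta(K)$.
The type counts and this sum have polynomially many possible values. Dynamic
programming over the voters finds a cheapest set for each combination of
values, and we test all these sets.
\end{proof}

\subsection{Results for Weighted Bribery}

\begin{lemma}\label{lem:easy}
If an admissible $\Phi$ is piecewise constant or affine on $(0,1)$, then
$\mathcal E_\Phi$-DWB is in $\mathrm P$.
\end{lemma}

\begin{proof}
Test the empty bribery first. Now let $K\neq\emptyset$ be successful, and
guess its rival $c$.

Suppose that $\Phi$ is piecewise constant. Guess the pattern of $K$ and its
number of voters of each type, and bribe that many of the heaviest voters of
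each type. Compared with $K$, the share of $c$ does not fall at the first slot
of any run, and the share of $p$ does not rise at the last slot of any run.
Since $\Phi$ is constant on cells, the bribery succeeds.

Suppose that $\Phi$ is affine on $(0,1)$. After a nonempty bribery, all shares
of $c$ are positive and all shares of $p$ are below $1$. A jump of $\Phi$ then
matters only where $p$ has share $0$ or $c$ has share $1$. This happens
exactly at the slots whose active voters are all bribed, and it helps the
briber. Guess the last such slot of $p$ and the first such slot of $c$, if
they exist, and bribe all voters active there. Fill up to $|K|$ voters,
choosing those with the largest product of weight and number of active slots.
Neither the jump terms nor the linear term of $\Delta$ is smaller than for
$K$.
\end{proof}

Both hardness proofs use the following framework. Let $\Phi$ be nonconstant on
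$(0,1)$, and let $I=\int_0^1\Phi$. We take a rational $\gamma>0$ so small that
$\Phi(1-2\gamma)>I$ and no breakpoint lies in
$(0,2\gamma]\cup[1-2\gamma,1)$. We then take an integer $\mu\ge2$ with
$(1-1/\mu)\Phi(1-2\gamma)>I$. There are $m=\mu L$ candidates, where $L$ is
polynomial in $N$. Constants in asymptotic notation depend only on $\Phi$.

Weights are rational and sum to $1$; at the end they are scaled to integers. A
reduction specifies \emph{special voters} by their weights and their positions
of $p$ and $c$. For the remaining weight it specifies a \emph{plan}, which
says how much of this weight ranks $p$, and how much ranks $c$, in each
position. For each of the two candidates, a plan puts weight $\gamma$ on
position $1$, weight $\gamma$ on position $m$, and the rest on positions
$2,\dots,L+2$. None of the positions $2,\dots,L+2$ may be used for both.

\begin{lemma}\label{lem:base}
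Suppose that the special voters have total weight $o(1)$ and that $k$ is at
most their number. Let $\omega\ge L^{-O(1)}$ be at most their least weight.
For large $L$, any plan can be realized in polynomial time by \emph{base
voters} of weight at most $\omega$, such that $p$ can be dethroned by bribing
at most $k$ voters if and only if $\Delta(K)\ge0$ for some $K$ with $|K|\le k$.
\end{lemma}

\begin{proof}
Let weight $\gamma$ rank $p$ first and $c$ last, and let weight $\gamma$ do
the opposite. Distribute the rest over pairs of positions according to the
product of the two prescribed distributions. Split each group into voters of
equal weight at most $\omega$, their number being a multiple of $m-2$. Rotate
the other $m-2$ candidates cyclically through the free positions. Complete the
special ballots arbitrarily.

Any $k$ voters have total weight $o(1)$. After any bribery, each candidate
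other than $p$ and $c$ therefore has share at most $\ell/(m-2)+o(1)$ on level
$\ell$, and so has score at most $(I+o(1))m$. Candidate $p$ has share at least
$1-2\gamma$ from level $L+2$ on. By the choice of $\mu$, she beats all these
candidates. Thus $c$ is the only possible rival.
\end{proof}

\begin{lemma}\label{lem:linear}
If an admissible $\Phi$ is piecewise linear, but neither piecewise constant
nor affine on $(0,1)$, then $\mathcal E_\Phi$-DWB is NP-hard.
\end{lemma}

\begin{proof}
We reduce from \textsc{Partition}. A bend or jump of $\Phi$ will force the
bribed weight to equal a target $T$. A sloped piece will make all special
voters almost equally useful otherwise.

\emph{Constants.} Let $J\subseteq(0,1)$ be a maximal open interval on which
$\Phi$ is affine with some slope $\sigma>0$. It has an endpoint
$\beta\in(0,1)$, and one of the following holds.
\begin{enumerate}
\item $\Phi$ is right-continuous at $\beta$, and there it jumps or its slope
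decreases. Put $a=c$ and $\bar a=p$.
\item $\Phi$ is left-continuous at $\beta$, and there it jumps or its slope
increases. Put $a=p$ and $\bar a=c$.
\end{enumerate}
If $\Phi$ jumps at $\beta$, let $e=1$. Otherwise choose an integer $e$ such
that $e$ times the absolute change of slope is at least $3\sigma$. Fix a
rational $\zeta_0\in J$, and take $\gamma$ so small that
$\beta,\zeta_0\in(2\gamma,1-2\gamma)$. Let $L=N^3$, $k=2N$, and
\[
h=\left\lfloor L\,
\frac{\Phi(1-\gamma)-\Phi(\zeta_0)}{\Phi(1-\gamma)-\Phi(\gamma)}\right\rfloor .
\]
The fraction lies strictly between $0$ and $1$, so $3\le h$ and $h+e\le L+1$.

\emph{Positions.} The plan uses positions $1,h,h+e,m$ for $a$ and positions
$1,2,L+2,m$ for $\bar a$. The special voters will have total weight $m^{-2}$.
Up to $O(m^{-2})$, the shares before and after any bribery will be as follows.
\begin{itemize}
\item For $a$: $\gamma$ before level $h$, $\beta$ on the $e$ \emph{critical}
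levels $h,\dots,h+e-1$, and $1-\gamma$ afterwards.
\item For $\bar a$: $\gamma$ on level $1$, $\zeta$ on levels $2,\dots,L+1$,
and $1-\gamma$ afterwards. Here $\zeta=\zeta_0+o(1)$ is the contribution of
the base voters, to be fixed below.
\end{itemize}
A special voter $v$ ranks $a$ last if $a=c$, and first if $a=p$. So she is
active at all slots of $a$. She has a parameter $j_v\in\{0,\dots,L\}$, and
ranks $\bar a$ in position $L+2-j_v$ if $\bar a=p$, and in position $j_v+2$ if
$\bar a=c$. So she is active at exactly $j_v$ of the slots
$(\bar a,2),\dots,(\bar a,L+1)$.

\emph{A bound on $\Delta$.} At each noncritical slot, the share stays within
one affine piece. For any voter $v$, let $\lambda_v=O(m)$ be the sum of the
slopes at the noncritical slots where she is active. For special voters,
$\lambda_v=\lambda+\sigma j_v$, where $\lambda\ge0$ depends neither on $v$ nor
on the weights.

Each voter is active at all critical slots or at none. Let $t(K)$ be the
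weight of the voters in $K$ who are active there. Choose the plan's weight on
position $h$ so that the critical shares equal $\beta$ exactly when $t(K)=T$.
The target $T$, fixed below, is less than the total special weight. Writing
$w_v$ for the weights, we get
\[
\Delta(K)=\Delta_0+\sum_{v\in K}\lambda_vw_v+\psi(t(K)).
\]
Here $\Delta_0$ is independent of $K$, and $\psi(t)$ equals
$e(\Phi(\beta+t-T)-\Phi(\beta))$ in the first case and
$e(\Phi(\beta)-\Phi(\beta-t+T))$ in the second.

There is a constant $\kappa\ge0$ with $\psi(t)=\kappa(t-T)$ for $t\ge T$ and
$\psi(t)\le(\kappa+3\sigma)(t-T)$ for $t<T$. For a bend, this follows from the
choice of $e$. For a jump, it follows from $|t-T|\le m^{-2}$. Choose
$\nu\in[\kappa+\sigma,\kappa+2\sigma)$ such that $D_0=(\lambda+\nu)/\sigma$ is
an integer. Then $\psi(t)\le\nu(t-T)-\sigma|t-T|$, and so
\begin{equation}\label{eq:bound}
\Delta(K)\le\Delta_0-\nu T+\sum_{v\in K}(\lambda_v+\nu)w_v-\sigma|t(K)-T|.
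\end{equation}
Equality holds if $K$ consists of special voters of total weight $T$. For a
special voter, $\lambda_v+\nu=\sigma D_v$, where $D_v=D_0+j_v$. Also
$1\le D_0\le C_0L$ for a constant $C_0\ge1$.

\emph{The special voters.} Fix an integer $u\ge10C_0$, and let
$\Pi=u(u+1)(u+2)(u+3)$. By the prime number theorem, there are distinct primes
$q_1,\dots,q_N$ in $[N^2,(1+1/u)N^2]$. There is one special voter for each
pair $(i,j)$ with $1\le i\le N$ and $0\le j\le3$. Put
\[
d_{ij}=\frac{q_i\Pi}{u+j},\qquad d=\min_{i,j} d_{ij},\qquad
Q=\lceil D_0/d\rceil,\qquad D_{ij}=Qd_{ij}.
\]
Since $d=O(N^2)$, we have $D_0\le D_{ij}\le(1+5/u)(D_0+d)\le D_0+L$. So these
values $D_{ij}$ come from legal parameters $j_v$. Next put
\[
\epsilon_{i0}=\epsilon_{i3}=0,\qquad
\epsilon_{i1}=-(u+1)b_i,\qquad \epsilon_{i2}=(u+2)b_i,
\]
and let $E=B+\sum_{i,j}(D_{ij}+1)|\epsilon_{ij}|$, $R=4E\prod_iq_i$, and
$G=Q\Pi R$. Define
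\[
w_{ij}=\frac{(u+j)R}{q_i}+\epsilon_{ij},\qquad
T=(2u+3)\sum_i\frac R{q_i}+B.
\]
From now on, weights, $T$, $\Delta$, and $\Delta_0$ are measured in units of
$1/W$, where $W=m^2\sum_{i,j}w_{ij}$. This does not affect \eqref{eq:bound}.
The $w_{ij}$ are positive, at most $G$, and within a constant factor of each
other. Moreover,
\begin{equation}\label{eq:identities}
D_{ij}w_{ij}=G+D_{ij}\epsilon_{ij},\qquad
D_{i1}\epsilon_{i1}+D_{i2}\epsilon_{i2}=0,\qquad
\epsilon_{i1}+\epsilon_{i2}=b_i.
\end{equation}

\emph{The base voters.} Near $\zeta_0$, the quantity $\Delta_0/W$ is an affine
function of $\zeta$ with slope $\pm L\sigma$. By the choice of $h$, its value
at $\zeta_0$ is $O(1)$. Also $(\nu T-\sigma kG)/W=O(1/m)$. So we can solve
$\Delta_0=\nu T-\sigma kG$ for a rational $\zeta=\zeta_0+O(1/L)$. Apply
Lemma~\ref{lem:base} with base weights at most $m^{-2}\min w_{ij}$. Every base
voter then has $(\lambda_v+\nu)w_v\le\sigma G/2$. All numbers have
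polynomially many bits.

We claim that the \textsc{Partition} instance has a solution if and only if
$\Delta(K)\ge0$ for some $K$ with $|K|\le k$.

\emph{From left to right.} Let $\sum_{i\in S}b_i=B$. Bribe $(i,1)$ and $(i,2)$
for $i\in S$, and bribe $(i,0)$ and $(i,3)$ for $i\notin S$. The bribed weight
is $T$, so \eqref{eq:bound} and \eqref{eq:identities} give $\Delta(K)=0$.

\emph{From right to left.} If $K$ has fewer than $k$ special voters, then
\eqref{eq:bound} gives $\Delta(K)/\sigma\le E-G/2<0$. So $K$ consists of $k$
special voters, and
\[
0\le\Delta(K)/\sigma\le\sum_{v\in K}D_v\epsilon_v-|t(K)-T|.
\]
Let $n_i=\sum_{j:(i,j)\in K}(u+j)$. Then
\[
t(K)-T=\sum_i(n_i-2u-3)\frac R{q_i}+\sum_{v\in K}\epsilon_v-B.
\]
The first sum is a multiple of $4E$. If it were nonzero, we would get
$\Delta(K)/\sigma\le E-4E<0$. So it vanishes, and hence $q_i$ divides
$n_i-2u-3$ for each $i$. As $|n_i-2u-3|\le2u+3<q_i$, we have $n_i=2u+3$. Thus,
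for each $i$, the bribed voters $(i,j)$ are those with $j\in\{0,3\}$ or those
with $j\in\{1,2\}$. By \eqref{eq:identities},
$\sum_{v\in K}D_v\epsilon_v=0$, so $t(K)=T$. The numbers $b_i$ with the second
choice therefore sum to $B$.
\end{proof}

\begin{lemma}\label{lem:curved}
If an admissible $\Phi$ is not piecewise linear, then $\mathcal E_\Phi$-DWB is
NP-hard.
\end{lemma}

\begin{proof}
We again reduce from \textsc{Partition}. The curvature of $\Phi$ will force
the briber to take one voter from each of $n$ pairs. A small perturbation will
then turn $\Delta$ into a negative square that measures the error of a subset
sum. In this proof, $n=2N$ denotes the number of pairs.

\emph{Nearly evenly spaced numbers.} By appending zeros, assume that $N$ is
even and that a solvable instance has a solution with exactly $N/2$ indices.
Let $H=2B+1$ and $\Lambda=H^{N+3}$. For $1\le i\le N$, put
\begin{gather*}
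Z_{2i-1}=(n^5+2i-1)\Lambda+H^i,\qquad Z_{2i}=(n^5+2i)\Lambda+H^i+b_i,\\
Z=(Nn^5+N^2+N/2)\Lambda+\sum_{i=1}^NH^i+B.
\end{gather*}
A solution with $N/2$ indices gives a subset of the $Z_j$ with sum $Z$.
Conversely, read such a sum modulo $\Lambda$ in base $H$. There are no
carries. So the subset contains exactly one of $Z_{2i-1}$ and $Z_{2i}$ for
each $i$, and the $b_i$ that it includes sum to $B$.

\emph{Weights.} Choose a closed interval $J\subset(0,1)$ of positive length,
inside one polynomial piece, on which $\Phi'>0$ and $\Phi''\ne0$. Let
$s\in\{1,-1\}$ be the sign of $\Phi''$ on $J$. If $s=-1$, reverse the
numbering of the $Z_j$. Fix rational $\xi_0<x_0$ in the interior of $J$, and
take $\gamma$ so small that $J\subset(2\gamma,1-2\gamma)$. Put
\[
k=n,\qquad L=n^{14},\qquad h=L/2,\qquad \theta=n^{-6},\qquad
\Gamma=n^{-11}/\Lambda.
\]
Let $x_j=x_0+2jC_1\theta$, where $C_1$ is an integer with
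$C_1\ge4/\min_J|\Phi''|$. By bisection, find rational $w_j>0$ such that
\[
\beta_j:=\Phi'(x_j+w_j)-\Phi'(x_j)\quad\text{satisfies}\quad
|\beta_j-s\Gamma Z_j|\le\Gamma/(10n).
\]
Since $\Gamma Z_j=(1+o(1))\theta$, we have $w_j=\Theta(\theta)$ and
$w_j\le C_1\theta/2$. From one index to the next, $\Phi''$ changes by
$O(n^{-6})$, while consecutive $Z_j$ differ by a factor $1+\Theta(n^{-5})$. So
consecutive $w_j$ also differ by a factor $1+\Theta(n^{-5})$. They increase if
$s=1$ and decrease if $s=-1$.

Pair $j$ consists of special voters $u_j$ of weight $w_j$ and $v_j$ of weight
$w_j+\epsilon_j$. The perturbations $\epsilon_j$, and further perturbations
$\rho_j$ used below, will be $O(m^{-4})$.

\emph{Positions.} Each of $p$ and $c$ has her own \emph{pair levels}
$\ell_1<\dots<\ell_n$. Voter $u_j$ ranks the candidate in position $\ell_j$,
and $v_j$ ranks her in position $\ell_j+1$. The last pair level of $p$ is $h$,
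and the first pair level of $c$ is $h+2$. For one candidate, namely $p$ if
$s=1$ and $c$ if $s=-1$, there are $\delta_j$ \emph{spacer levels} between
$\ell_j$ and $\ell_{j+1}$. The other candidate's pair levels are consecutive.
The active special voters are as follows.
\begin{itemize}
\item At $(p,\ell_j)$: voter $u_j$ and the pairs before $j$.
\item At $(c,\ell_j)$: voter $v_j$ and the pairs after $j$.
\item At a spacer slot following $\ell_j$: the pairs up to $j$ if $s=1$, and
the pairs after $j$ if $s=-1$.
\item At the \emph{common} slots, which are $(p,\ell)$ for $\ell\ge h+1$ and
$(c,\ell)$ for $\ell\le h+1$: all special voters.
\item At all other slots: none.
\end{itemize}

We define the plan through the \emph{reference shares}, those that result from
bribing $K_0=\{u_1,\dots,u_n\}$.
\begin{itemize}
\item For $p$: $\xi$ on levels $2,\dots,\ell_1-1$, then $x_j+\rho_j$ on level
$\ell_j$, and $x_{n+1}$ on levels $\ell_n+1,\dots,L$. Here $\xi=\xi_0+o(1)$ is
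fixed below.
\item For $c$: $\xi_0$ on levels $3,\dots,\ell_1-1$, then $x_j$ on level
$\ell_j$, and $x_{n+1}$ on levels $\ell_n+1,\dots,L+1$.
\item On spacer levels following $\ell_j$: $x_j+C_1\theta$.
\end{itemize}
On earlier levels the base voters contribute $\gamma$. On later levels they
contribute all but $\gamma$ of their weight. On level $\ell_j+1$, the
reference share rises by more than the weight of $v_j$. So the required base
weights are nonnegative. The spacer levels will number $o(L)$, so the
positions used for $p$ and $c$ are disjoint, as a plan requires.

Use Lemma~\ref{lem:base} with base weights at most $\theta/n^2$. A bribery
moves each share by $O(n\theta)$, so each share stays within one polynomial
piece.

\emph{The spacers.} Let $\alpha_j$ be the sum of $\Phi'$ at the reference
shares of the common and spacer slots where pair $j$ is active. The heaviest
pair is active at no spacer slot. Its value $\alpha_j$ is independent of the
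parameters not yet chosen, and it is $\Theta(m)$ because of the slots with
share $\xi_0$. Let $G=\Theta(m\theta)$ be $\alpha_jw_j$ for this pair. Moving
from this pair to the lightest one, choose the numbers of spacer levels in
turn so that $\alpha_j=G/w_j+O(1)$ for every $j$. The ratios of consecutive
weights give $\delta_j=\Theta(mn^{-5})$ for all $j<n$.

\emph{Only one voter per pair can be bribed.} Call $K$ \emph{regular} if it
consists of one voter from each pair. We claim that every other $K$ with
$|K|\le n$ satisfies
\begin{equation}\label{eq:irregular}
\Delta(K)\le\Delta(K_0)-\Omega(n^{-3}).
\end{equation}
Expand each slot's contribution to $\Delta$ around its reference share by
Taylor's theorem. The linear terms add up to
$\sum_{v\in K}\Psi_v-\sum_{v\in K_0}\Psi_v$, where $\Psi_v$ is the weight of
$v$ times the sum of the slopes at her active slots. There are only $2n$ pair
slots, so $\Psi_v=G+O(n\theta)$ for special voters. For base voters,
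$\Psi_v=O(m\theta/n^2)$.

If $K$ has fewer than $n$ special voters, the linear terms total at most
$-(1-o(1))G$. The remainders total $O(mn^2\theta^2)=o(G)$. This gives
\eqref{eq:irregular}.

Now let $K$ consist of $n$ special voters. The linear terms total
$O(n^2\theta)=O(n^{-4})$. Any two special weights differ by $O(n^{-4}\theta)$,
so the weights of $K$ and $K_0$ differ by $O(n^{-3}\theta)$. Hence the
remainders at the common slots total $O(mn^{-6}\theta^2)=O(n^{-4})$. Those at
the pair slots total $O(n^3\theta^2)=O(n^{-9})$.

At a spacer slot with reference share $z$, the contribution to $\Delta$ is
$-\Phi(z-t)$ if $s=1$ and $\Phi(z+t)$ if $s=-1$. Here $t$ is the change in
active bribed weight. In both cases the remainder is at most $-\Omega(t^2)$.
As $K$ is not regular, there is a $j<n$ for which the first $j$ pairs do not
contain exactly $j$ members of $K$. Then $|t|=\Omega(\theta)$ at $\delta_j$
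spacer slots. These contribute
$-\Omega(mn^{-5}\theta^2)=-\Omega(n^{-3})$, which proves \eqref{eq:irregular}.

\emph{Regular sets.} Let $\eta=\Gamma^2/m^5$, $Y^*=s\Gamma Z$, and
$S=\sum_{j=1}^n\Phi'(x_j)$. Put
\[
\epsilon_j=-\eta\beta_j,\qquad \rho_j=-\eta(\alpha_j+S+2Y^*).
\]
For regular $K$, let $y_j=1$ if $v_j\in K$ and $y_j=0$ otherwise. Let
$Y=\sum_j\beta_jy_j$, so that $\sum_j\epsilon_jy_j=-\eta Y$. The shares of $c$
and $p$ on their $j$th pair levels are, respectively,
\[
x_j+w_jy_j+\sum_{i\ge j}\epsilon_iy_i\qquad\text{and}\qquad
x_j+w_jy_j+\rho_j-\sum_{i<j}\epsilon_iy_i.
\]
Expand both around $x_j+w_jy_j$, where $\Phi'$ equals $\Phi'(x_j)+\beta_jy_j$.
Expand the common and spacer slots around their reference shares. With a total
error of $O(\eta^2m^3)=o(\eta\Gamma^2)$, we find that $\Delta(K)-\Delta(K_0)$
equals
\[
-\eta YS-\eta Y^2-\sum_j\beta_j\rho_jy_j+\sum_j\alpha_j\epsilon_jy_j
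=\eta\bigl((Y^*)^2-(Y-Y^*)^2\bigr).
\]

It remains to choose $\xi$, which concerns only slots where no special voter
is active. At $\xi=\xi_0$, the reference shares of $p$ and $c$ differ by
$o(1)$ on all but $o(L)$ levels, so $\Delta(K_0)=o(L)$. Near $\xi_0$, the
derivative of $\Delta(K_0)$ with respect to $\xi$ is $-\Theta(L)$. So
bisection finds a rational $\xi=\xi_0+o(1)$ for which $\Delta(K_0)$ is within
$\eta\Gamma^2/20$ of $\eta(\Gamma^2/2-(Y^*)^2)$. All numbers have polynomially
many bits. By \eqref{eq:irregular}, every set that is not regular now has
$\Delta(K)<0$. Every regular set satisfies
\begin{equation}\label{eq:square}
\Bigl|\Delta(K)/\eta-\bigl(\Gamma^2/2-(Y-Y^*)^2\bigr)\Bigr|\le\Gamma^2/10.
\end{equation}

We claim that some subset of the $Z_j$ has sum $Z$ if and only if
$\Delta(K)\ge0$ for some $K$ with $|K|\le k$.

\emph{From left to right.} If $\sum_jZ_jy_j=Z$, then $|Y-Y^*|\le\Gamma/10$. By
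\eqref{eq:square}, the corresponding regular set has $\Delta(K)>0$.

\emph{From right to left.} A set with $\Delta(K)\ge0$ is regular. If it had
$\sum_jZ_jy_j\ne Z$, then $|Y-Y^*|\ge9\Gamma/10$, and \eqref{eq:square} would
give $\Delta(K)<0$.
\end{proof}

\begin{corollary}
For the trimmed-mean rule and the Gini rule defined above, DUB is in
$\mathrm P$ and DWB is NP-complete. For the trimmed-mean rule, DUB-\$ is in
$\mathrm P$ as well.
\end{corollary}

\end{document}
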